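# Completeness of Simultaneous Almost Minimization and a Duality Principle for Approximate Results on Subdifferentials

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $f$ be a proper convex lower semicontinuous function on a real Banach space $E$. Following Simons [15], we form the *dual* of a statement about $f$ by letting $E$ and $E^*$ change places, and likewise $f$ and $f^*$, while keeping the relation $z^*\in\partial f(z)$. If $E$ is not reflexive, the dual is not a special case of the original statement. In [15], several duals were derived from a lemma on simultaneous almost minimization, by arguments confined to $E$ and $E^*$. One further dual was shown to be false, and another was left open. Two general questions lie behind that work. Which results have duals? And which results can be proved without leaving $E$ and $E^*$?

We answer these questions for approximate existence statements, which we call *assertions* (Definition 2.3). An assertion says that finitely many given points can be supplemented by finitely many more, some of them lying exactly in the graphs of subdifferentials, so that the resulting norms, pairings and function values satisfy an open condition. The maximal monotonicity theorem is a family of assertions, and so is its strengthening to almost opposite alignment.

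In Section 3 we put simultaneous almost minimization into the form of an axiom scheme that is its own dual. Our main result, Theorem 4.2, is that this axiom is *complete*: an assertion is true in all Banach spaces if and only if it holds in every pairing of Banach spaces and convex functions that satisfies the axiom. Consequently, an assertion is true in all Banach spaces if and only if its dual is.

Theorem 5.2 concerns *normalized* assertions, those whose hypothesis is closed and bounded and supplies a point in the graph of each subdifferential. If such an assertion is true, it has a proof consisting of finitely many applications of the axiom, followed by an implication between finitely many inequalities in real numbers. The same proof establishes the dual. It follows (Corollary 5.3) that the assertion holds with bounds independent of the space and the functions. When it is given by finitely many rational polynomial inequalities, an algorithm will find the proof and the bounds.

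Section 6 marks the limits of these results. Theorem 6.1 shows that duality fails in every nonreflexive space if we allow either a non-open conclusion or a universal quantifier after the existential one. Its first part answers the question of [15, Remark 4.8] in the negative. One might suspect that duality holds merely because approximate results always pass from reflexive spaces to general ones. This is not so: Theorem 6.5 gives a single assertion that holds for all choices of functions on $E$ exactly when $E$ is reflexive.

In Section 7 we consider a maximal monotone operator of type (D). Theorem 7.2 states that it satisfies the duals of all assertions valid for type (D) operators, with auxiliary convex functions allowed, if and only if its Gossez extension is again of type (D). By an example of Bueno and Svaiter [3], the duality principle therefore fails for this class.

The closest earlier work is as follows. Gossez [5] approximated $\partial f^*$ by $\partial f$, and Simons strengthened this in his theory of type (ED) (see [16]). The bare equivalence of an assertion with its dual can also be extracted from that theory, by the argument used in Theorem 7.2. The completeness and finiteness theorems need more, since they concern pairings in which neither space is the dual of the other.

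Theorem 4.1 is modelled on the principle of local reflexivity [10, 1]. For norms alone, its counterparts are the local dual spaces of González and Martínez-Abejón [4] and the local duality of ultraproducts due to Kürsten and Stern (see [6]). The form of our axiom comes from Minty's monotone networks [13].

Section 5 uses a compactness argument of Herbrand's kind. Uniform bounds are known for classes of structures closed under ultraproducts [7], but the pairs $(E,E^*)$ do not form such a class. Kohlenbach's metatheorems [9], extended to dual spaces by Pischke [14], extract bounds from proofs in specified formal systems. Theorem 5.2 places no restriction on how the assertion was proved.

## 2. Preliminaries

**Notation 2.1.** All spaces are real, and operators are identified with their graphs. We write $I_C$ and $\sigma_C$ for the indicator and support functions of $C$, and $\vee$ for a maximum. Finite products carry the maximum norm, and real matrices act on $X^N$ in the obvious way.

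We use the Brøndsted–Rockafellar theorem [2] in this form: if $f$ is proper, convex and lower semicontinuous on $E$, $\delta>0$ and $f(x)+f^*(x^*)-\langle x,x^*\rangle\le\delta^2$, then some point of $\partial f$ lies within $\delta$ of $(x,x^*)$. In particular, the domain and range of $\partial f$ are norm dense in $\operatorname{dom}f$ and $\operatorname{dom}f^*$, respectively.

**Definition 2.2.** Fix $m\ge1$. A *system* $\mathcal S$ consists of Banach spaces $X$ and $Y$, a bilinear form with $|\langle x,y\rangle|\le\|x\|\|y\|$, and proper convex lower semicontinuous functions $f_i$ on $X$ and $g_i$ on $Y$ $(1\le i\le m)$ such that
$$\Delta_i(x,y):=f_i(x)+g_i(y)-\langle x,y\rangle\ge0\qquad(x\in X,\ y\in Y).$$
We also put $f_0:=\frac12\|\cdot\|^2$ on $X$ and $g_0:=\frac12\|\cdot\|^2$ on $Y$. For $0\le i\le m$, let $G_i:=\{\Delta_i=0\}$, and let $G_*:=X\times Y$. Thus $(x,y)\in G_0$ means that $\|x\|^2=\|y\|^2=\langle x,y\rangle$.

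The system is *standard* if $X=E$, $Y=E^*$ with the usual pairing, and $g_i=f_i^*$. In that case $G_i=\partial f_i$. The *transpose* $\mathcal S^T$ is obtained by exchanging $X$ with $Y$ and $f_i$ with $g_i$. The dual of a statement about a standard system $\mathcal S$ is the same statement read in $\mathcal S^T$.

Let $(x,y)\in G_i$ and $\Delta_i(a,b)<\infty$. The inequalities $\Delta_i(x,b)\ge0$ and $\Delta_i(a,y)\ge0$ can be written
$$\langle x-a,b\rangle-\Delta_i(a,b)\le f_i(x)-f_i(a)\le\langle x-a,y\rangle .$$
Hence
$$\langle x-a,y-b\rangle\ge-\Delta_i(a,b),\tag{2.1}$$
$$|f_i(x)-f_i(a)|\le\Delta_i(a,b)+\|x-a\|\,(\|y\|\vee\|b\|).\tag{2.2}$$

**Definition 2.3.** A *shape* is a finite list $\ell=(\ell_1,\dots,\ell_n)$ of *labels* from $\{*,0,1,\dots,m\}$. A *configuration* of shape $\ell$ is a list of pairs $(x_k,y_k)\in G_{\ell_k}$. Its *data* are the numbers
$$\Big\|\sum_kc_kx_k\Big\|,\ \Big\|\sum_kc_ky_k\Big\|\quad(c\in\mathbb Q^n),\qquad\langle x_k,y_l\rangle,\qquad f_{\ell_k}(x_k),\ g_{\ell_k}(y_k)\quad(\ell_k\ne*).$$
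They form a point of a countable product $\Omega_\ell$ of real lines, which carries the product topology.

An *assertion* consists of a shape $\ell$, an arbitrary set $H\subset\Omega_\ell$, and an open set $U_{\ell'}\subset\Omega_{\ell'}$ for each shape $\ell'$ beginning with $\ell$. We write $U$ for the disjoint union of the sets $U_{\ell'}$. The assertion *holds in* $\mathcal S$ if

> every configuration of shape $\ell$ with data in $H$ can be extended to a configuration with data in $U$.

An assertion is *finite* if $H$ is defined by finitely many non-strict inequalities, $U$ is a finite union of sets each defined by finitely many strict inequalities, and all these inequalities are polynomial with rational coefficients.

**Remark 2.4.** Since $\partial f_1$ is closed and monotone, its maximality amounts to the following assertions, one for each $\varepsilon\in(0,1)$: for every pair $(a,b)$, there exists $(x,y)\in G_1$ such that
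$$\|x-a\|+\|y-b\|<\varepsilon\quad\text{or}\quad\langle x-a,y-b\rangle<0 .$$
Replacing the last $0$ by $-(1-\varepsilon)\|x-a\|\|y-b\|$ gives the alignment statement in [15, Theorem 4.5].

An assertion may also have the hypothesis that *all* configurations of some shape satisfy a closed condition. One simply adds a violation of that condition to the conclusion as a further alternative. For instance, "$f_1$ is $K$-Lipschitz" says that $\|y\|\le K$ for all $(x,y)\in G_1$. Note also that neither the number of new points nor their norms need be bounded in advance.

## 3. A self-dual form of simultaneous almost minimization

**Definition 3.1.** A *network* consists of labels $i_1,\dots,i_N\in\{0,\dots,m\}$ with $N\ge1$, positive rational weights $\lambda_1,\dots,\lambda_N$, and a subspace $L\subset\mathbb R^N$ spanned by rational vectors. Let $L'$ be the orthogonal complement of $L$ for the inner product $\sum\lambda_ks_kt_k$, and let $Z:=\{k:i_k=0\}$. We require that
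$$\text{no nonzero vector of $L$ or of $L'$ vanishes on $Z$.}\tag{3.1}$$
Let $P$ and $P'$ be the orthogonal projections onto $L$ and $L'$. They are rational matrices.

An *$\eta$-solution* with *sources* $a\in X^N$ and $b\in Y^N$ is a pair $(x,y)\in X^N\times Y^N$ such that $(x_k,y_k)\in G_{i_k}$ for all $k$, and
$$\|P'(x-a)\|\le\eta,\qquad\|P(y-b)\|\le\eta.\tag{3.2}$$
A system is *solvable* if every network has an $\eta$-solution for all sources and all $\eta>0$.

Solvability is our axiom. It says that the functions $\Delta_{i_k}$ can be minimized simultaneously, as close as we wish to certain affine sets. Exchanging $L$ and $L'$ shows that $\mathcal S$ is solvable if and only if $\mathcal S^T$ is.

We write $[u,v]:=\sum\lambda_k\langle u_k,v_k\rangle$, so that $[Pu,P'v]=[P'u,Pv]=0$. By (3.1), each coordinate on $L$ is a linear combination of the coordinates in $Z$, and likewise on $L'$. So there is a constant $K$, depending only on the network, such that
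$$\|u\|\le K\max_{k\in Z}\|u_k\|\qquad(u\in PX^N\text{ or }u\in P'Y^N).\tag{3.3}$$

**Lemma 3.2.** *Standard systems and their transposes are solvable.*

**Proof.** Fix a network and sources in a standard system. For $w,c\in E^N$, put
$$F(w):=\sum_k\lambda_kf_{i_k}(w_k),\qquad V(c):=\inf\{F(c+u)-[u,b]:u\in PE^N\}.$$
The function $V$ is convex.

Since no nonzero vector of $L'$ vanishes on $Z$, the coordinates outside $Z$ of a vector of $L$ can be prescribed arbitrarily. We can therefore choose $u\in PE^N$, as a continuous affine function of $c$, so that $(c+u)_k$ is a given element of $\operatorname{dom}f_{i_k}$ for each $k\notin Z$. Thus $V$ is bounded above on bounded sets. Each $f_i$ has a continuous affine minorant, so (3.3) and the quadratic terms of $F$ give $V>-\infty$.

Hence $V$ is continuous and has a subgradient $[\cdot,y]$ at $a$, where $y\in(E^*)^N$. Taking $c=w-u$, we obtain
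$$F(w)-[w,y]+[u,y-b]\ge V(a)-[a,y]\qquad(w\in E^N,\ u\in PE^N).$$
It follows that $[u,y-b]=0$ for $u\in PE^N$, that is, $P(y-b)=0$. It also follows that $\sum\lambda_kf_{i_k}^*(y_k)\le[a,y]-V(a)$.

Given $\delta>0$, choose $u\in PE^N$ with $F(a+u)-[u,b]<V(a)+\delta$, and put $x:=a+u$. Then $P'(x-a)=0$ and
$$\sum_k\lambda_k\Delta_{i_k}(x_k,y_k)<\delta .$$
As in [15, Lemma 3.1], the summands are nonnegative, so they are all small. The Brøndsted–Rockafellar theorem moves each $(x_k,y_k)$ into $G_{i_k}$ by a distance of at most $\sqrt{\delta/\lambda_k}$. For small $\delta$, this gives an $\eta$-solution. □

**Lemma 3.3.** *From a network and a rational $R>0$, one can compute $R'$ with the following property. In any system in which each $G_i$ contains a point of norm at most $R$, every $1$-solution whose sources have norm at most $R$ has norm at most $R'$.*

**Proof.** Put $r:=\|x\|\vee\|y\|$ and $r_0:=\max_Z\|x_k\|=\max_Z\|y_k\|$. The letter $K$ denotes various constants computable from the network and $R$. From (3.2) and (3.3), $r\le K(1+r_0)$. Also,
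$$[x-a,y-b]=[P(x-a),P(y-b)]+[P'(x-a),P'(y-b)]\le K(1+r),$$
so $[x,y]\le K(1+r)$. By (2.1), $\langle x_k,y_k\rangle\ge-K(1+r)$ for all $k$, while $\langle x_k,y_k\rangle=\|x_k\|^2$ for $k\in Z$. Thus $r_0^2\le K(1+r_0)$, which bounds $r_0$ and $r$. □

The *basic network for $i$ at $(a,b)\in X\times Y$* has labels $(i,0)$, weights $(1,1)$, $L=\mathbb R(1,1)$, and sources $(a,0)$ and $(b,0)$. It shows in particular that the sets $G_i$ of a solvable system are nonempty. The next estimate is of a kind familiar from the theory of quasidensity [17].

**Lemma 3.4.** *In any system, if $(x,y)\in G_i$ and $(u,v)\in G_0$ form an $\eta$-solution of the basic network at $(a,b)$, then*
$$\|x-a\|\vee\|y-b\|\le\sqrt{\Delta_i(a,b)}+7\eta .$$

**Proof.** Here (3.2) reads $\|x-a-u\|\le2\eta$ and $\|y-b+v\|\le2\eta$. Put $\rho:=\|u\|=\|v\|$. By (2.1),
$$-\Delta_i(a,b)\le\langle x-a,y-b\rangle\le-\rho^2+4\eta\rho+4\eta^2 .$$
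So $(\rho-2\eta)^2\le\Delta_i(a,b)+8\eta^2$, whence $\rho\le\sqrt{\Delta_i(a,b)}+5\eta$. The result follows. □

**Remark 3.5.** There are other natural solvable systems. Given a standard system and a probability measure $\mu$, take $X:=L^2(\mu;E)$ and $Y:=L^2(\mu;E^*)$, with the integral functionals of $f_i$ and $f_i^*$. When the sources are simple functions, we can apply Lemma 3.2 on each set of a finite partition. Simple functions are dense, so this system is solvable. No Radon–Nikodým property is needed.

## 4. Completeness and the duality principle

Given a system $\mathcal S$, let $\widehat{\mathcal S}$ be the standard system with the same $X$ and the same $f_i$. For $y\in Y$, write $\hat y:=\langle\cdot,y\rangle\in X^*$.

**Theorem 4.1.** *Let $\Gamma$ be a configuration in a solvable system $\mathcal S$.*

(a) *Replacing each $y$ in $\Gamma$ by $\hat y$ gives a configuration $\widehat\Gamma$ in $\widehat{\mathcal S}$ with the same data.*

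(b) *Every neighbourhood of the data of an extension of $\widehat\Gamma$ in $\widehat{\mathcal S}$ contains the data of an extension of $\Gamma$ in $\mathcal S$ of the same shape.*

**Proof.** (a) The network with the single label $0$ and $L=\mathbb R$ shows that the second components of points of $G_0$ are dense in $Y$. These satisfy $\|\hat y\|=\|y\|$, so $y\mapsto\hat y$ is an isometry. If $(x,y)\in G_i$, then
$$f_i^*(\hat y)\le g_i(y)=\langle x,y\rangle-f_i(x)\le f_i^*(\hat y).$$
Thus $\hat y\in\partial f_i(x)$ and $f_i^*(\hat y)=g_i(y)$.

(b) Let the new pairs be $(x_k,y_k^*)$, $1\le k\le n$. Let $i_k$ be the label of the $k$th new pair, with $*$ replaced by $0$. The given neighbourhood may be assumed to restrict only finitely many coordinates. We list affine maps
$$A_sy=\sum_{k=1}^nC_{sk}y_k+b_s\qquad(y\in Y^n,\ 1\le s\le N),$$
with $C$ rational and $b_s\in Y$, as follows. For $s\le n$, put $A_sy=A_{n+s}y:=y_s$. The remaining $A_s$ are the combinations of second components whose norms are restricted, with $b_s$ collecting the terms that come from $\Gamma$. Put $i_s:=0$ for $s>n$, and
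$$v_s^*:=\sum_kC_{sk}y_k^*+\hat b_s\in X^*,\qquad\gamma_s:=f_{i_s}^*(v_s^*)\in\mathbb R .$$

*Step 1.* We prove that, for positive rational $\lambda_1,\dots,\lambda_N$ and $u\in X^n$,
$$\inf_{y\in Y^n}\Big\{\sum_s\lambda_s\big(g_{i_s}(A_sy)-\gamma_s\big)-\sum_k\langle u_k,\hat y_k-y_k^*\rangle\Big\}\le0.\tag{4.1}$$
Let $\Lambda:=\operatorname{diag}(\lambda_s)$ and $L:=\ker C^T\Lambda$, so that $L'=C\mathbb R^n$. A vector of $L$ vanishing at all $s>n$ is zero, because the first $n$ rows of $C$ form the identity matrix. The same holds for $L'$, because the next $n$ rows also form the identity matrix. So (3.1) holds, and we have a network.

Take the sources $b=(b_s)$ and $a$, where $a_s:=u_s/\lambda_s$ for $s\le n$ and $a_s:=0$ otherwise. Let $(\xi,v)$ be an $\eta$-solution, and put $y:=(v_1,\dots,v_n)$. As $\eta\to0$, these vectors stay bounded by Lemma 3.3.

Since $C^T\Lambda P=0$ and $C^T\Lambda a=u$, we have $C^T\Lambda\xi\to u$. Further, $v-b=Cz+P(v-b)$ for some $z\in Y^n$. The first $n$ rows give $\|y-z\|\le\eta$, so $v_s-A_sy\to0$ for every $s$. For $s\le n$ this difference is zero, and for $s>n$ the function $g_{i_s}$ is $\frac12\|\cdot\|^2$. Consequently,
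$$g_{i_s}(A_sy)+o(1)=g_{i_s}(v_s)=\langle\xi_s,v_s\rangle-f_{i_s}(\xi_s)\le\gamma_s+\langle\xi_s,\hat v_s-v_s^*\rangle .$$
Now (4.1) follows, because
$$\sum_s\lambda_s\langle\xi_s,\hat v_s-v_s^*\rangle=\sum_k\big\langle(C^T\Lambda\xi)_k,\hat y_k-y_k^*\big\rangle+o(1)=\sum_k\langle u_k,\hat y_k-y_k^*\rangle+o(1).$$

*Step 2.* We prove that, for $w_1,\dots,w_p\in X$ and $\varepsilon>0$, there exists $y\in Y^n$ such that
$$g_{i_s}(A_sy)<\gamma_s+\varepsilon\quad\text{and}\quad|\langle w_j,\hat y_k-y_k^*\rangle|<\varepsilon\qquad\text{for all }s,j,k.\tag{4.2}$$
Let $\mathcal K$ be the set of $(\alpha,\beta)\in\mathbb R^N\times\mathbb R^{pn}$ for which some $y\in Y^n$ satisfies
$$\alpha_s\ge g_{i_s}(A_sy)-\gamma_s,\qquad\beta_{jk}=\langle w_j,\hat y_k-y_k^*\rangle\qquad\text{for all }s,j,k.$$
This set is nonempty and convex. It suffices to show that $0\in\overline{\mathcal K}$.

Put $h(\lambda,\mu):=\inf_{\mathcal K}(\lambda\cdot\alpha+\mu\cdot\beta)$. When every $\lambda_s$ is positive, $h(\lambda,\mu)$ is finite: each $g_i$ has a continuous affine minorant, and every $\frac12\|y_k\|^2$ occurs with positive weight. Being concave, $h$ is continuous on this open set. So (4.1) gives $h\le0$ there.

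If $0\notin\overline{\mathcal K}$, separation in finite dimensions gives $(\lambda,\mu)$ with $h(\lambda,\mu)>0$. Necessarily $\lambda\ge0$. For small $\theta>0$, we then have
$$h(\lambda+\theta\mathbf1,\mu)\ge h(\lambda,\mu)+\theta h(\mathbf1,0)>0,$$
a contradiction.

*Step 3.* For $r\ge1$, choose $y^r$ satisfying (4.2) with $\varepsilon=1/r$. Include among the $w_j$ all first components of the extended configuration. Also include, for each $s>n$, a vector $w$ with $\|w\|\le1$ and $\langle w,v_s^*\rangle\ge\|v_s^*\|-1/r$.

The two halves of (4.2) give $\|A_sy^r\|\to\|v_s^*\|$ for $s>n$. In particular, $(y^r)$ is bounded. All the pairings in the data converge to the required values. If the $k$th new pair is not labelled $*$, then $\gamma_k=\langle x_k,y_k^*\rangle-f_{i_k}(x_k)$, so $\Delta_{i_k}(x_k,y_k^r)\to0$.

By solvability and Lemma 3.4, we can move each such pair $(x_k,y_k^r)$ into $G_{i_k}$ by a distance tending to $0$. This does not affect the limits of the norms and pairings. The values of $f_{i_k}$ converge to $f_{i_k}(x_k)$ by (2.2). The values of $g_{i_k}$ then converge to $\gamma_k$, since $\Delta_{i_k}=0$ at the new points. For large $r$, the data therefore lie in the given neighbourhood. □

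We now come to the main result.

**Theorem 4.2.** *For any assertion, the following are equivalent.*

(a) *It holds for every Banach space $E$ and all proper convex lower semicontinuous functions $f_1,\dots,f_m$ on $E$.*

(b) *Its dual holds for all such $E$ and $f_1,\dots,f_m$.*

(c) *It holds in every solvable system.*

**Proof.** By Lemma 3.2, (c) implies (a) and (b).

Assume (a), and let $\Gamma$ be a configuration with data in $H$ in a solvable system. By Theorem 4.1(a), $\widehat\Gamma$ has an extension with data in $U$. Since $U$ is open, Theorem 4.1(b) gives such an extension of $\Gamma$. This proves (c).

The dual of an assertion is an assertion. If (b) holds, the implication just proved shows that the dual holds in every solvable system. Solvability is preserved by transposition, so (c) follows. □

We call an assertion *valid* if it satisfies these conditions.

**Remark 4.3.** The systems $\mathcal S$ and $\widehat{\mathcal S}$ have the same $X$ and $f_i$. So the proof of (a)$\Rightarrow$(c) also allows arbitrary further hypotheses about $X$, the $f_i$ and the given points of $X$.

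For example, the conclusion of [15, Theorem 4.1(a)], used with $\varepsilon/2$, implies the open conditions
$$\|z^*\|<(1+\varepsilon)K,\qquad\langle q-z,z^*\rangle>(1-\varepsilon)K\|q-z\| .$$
Its hypotheses and its constant $K$ involve only the space, the function, the point $q$ and a real number. Its dual, [15, Theorem 4.1(b)], follows at once.

## 5. Finite proofs and uniform bounds

**Notation 5.1.** An assertion is *normalized* if $\ell$ contains each of the labels $1,\dots,m$, the set $H$ is closed, and the norms $\|x_k\|,\|y_k\|$ and the function values are bounded on $H$. We fix a rational $R$ strictly greater than a bound for their absolute values. A *box* is an open subset of some $\Omega_{\ell'}$ obtained by confining finitely many coordinates to bounded open intervals with rational endpoints.

A *step* specifies a network, a rational $\eta\in(0,1]$, and sources that are rational combinations of the vectors already present. It is carried out by appending any $\eta$-solution, with its labels, to the configuration. A *scheme* is a finite sequence of steps, and a *run* is a result of carrying them out. In a solvable system, every scheme can be run.

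A *selection* is a rule for extending the initial configuration by finitely many pairs. Each of these is either a specified pair of the run, with its label, or a specified pair of rational combinations, labelled $*$.

Write $s_k,t_k$ for the two function values at the $k$th pair of a run, and $\ell_k$ for its label. Suppose that the initial norms and function values are at most $R$ in absolute value. Then the data of the run satisfy the following conditions.

- **(E1)** $\|cu\|=|c|\|u\|$ and $\|u+u'\|\le\|u\|+\|u'\|$, for $c\in\mathbb Q$ and rational combinations $u,u'$ in either space.
- **(E2)** $|\langle u,v\rangle|\le\|u\|\|v\|$ for rational combinations, the pairing being expanded by bilinearity.
- **(E3)** $s_k+t_l\ge\langle x_k,y_l\rangle$ if $\ell_k=\ell_l\ne*$, with equality if $k=l$. If $\ell_k=0$, then $s_k=\frac12\|x_k\|^2$ and $t_k=\frac12\|y_k\|^2$.
- **(E4)** The inequalities (3.2) hold for each step.
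- **(E5)** Each coordinate of the data is bounded in absolute value by a rational number computed from $R$ and the steps.

For (E5), Lemma 3.3 bounds the new vectors inductively. Then (E1) and (E2) bound the norms and pairings, and (2.2) bounds the function values.

**Theorem 5.2.** *For a valid normalized assertion, there exist an open set $H'\supset H$, a scheme, finitely many selections $\tau_j$, and boxes $B_j$ with $\overline{B_j}\subset U$, having the following property.*

*In any system, for every run of the scheme from a configuration with data in $H'$, some $\tau_j$ has its data in $B_j$.*

*Moreover, this implication follows from finitely many instances of* (E1)–(E5), *regarded as conditions on real unknowns.*

**Proof.** There are only countably many possible steps at each stage. So we can form an infinite sequence of steps in which every step that becomes possible eventually occurs. Introduce formal vectors $x_k,y_k$ for the initial configuration and for all these steps, and regard their data as real unknowns. The bounds (E5) define a compact product $Q$ of intervals.

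Consider the following closed conditions on $Q$:

1. all instances of (E1)–(E4);
2. for each box whose closure misses $H$, the initial data lie outside that box;
3. for each selection and each box whose closure lies in $U$, the data of the selection lie outside that box.

We claim that they have no common solution. Suppose that they have one.

By (E1), we have seminorms on the rational spans of the $x_k$ and of the $y_k$. Factoring out null vectors and completing, we obtain real Banach spaces $X$ and $Y$. By (E2), the pairing extends to them.

For $1\le i\le m$, define $f_i$ and $g_i$ by
$$\operatorname{epi}f_i:=\overline{\operatorname{co}}\{(x_k,s):\ell_k=i,\ s\ge s_k\},\qquad\operatorname{epi}g_i:=\overline{\operatorname{co}}\{(y_k,t):\ell_k=i,\ t\ge t_k\}.$$
The inequality $s+t\ge\langle x,y\rangle$ in (E3) passes to closed convex hulls, one variable at a time. Thus $f_i$ and $g_i$ are proper, and $\Delta_i\ge0$. If $\ell_k=i$, then $f_i(x_k)\le s_k$, $g_i(y_k)\le t_k$ and $s_k+t_k=\langle x_k,y_k\rangle$, so equality holds in both inequalities. We have constructed a system in which the formal data are the actual data.

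Rational combinations are dense, and every possible step occurs. So (E4) shows that this system is solvable. By (2), the initial data lie in $H$. Theorem 4.2 now gives an extension with data in $U$.

We approximate this extension by selections. A new pair labelled $*$ is a limit of pairs of rational combinations. For a new pair $(a,b)\in G_i$ and a small rational $\eta$, choose a pair $(a',b')$ of rational combinations within $\eta$ of $(a,b)$. Some step supplies an $\eta$-solution of the basic network for $i$ at $(a',b')$. This is a $2\eta$-solution at $(a,b)$, so its first pair lies within $14\eta$ of $(a,b)$ by Lemma 3.4. By (2.2), the function values converge as well.

Hence some selection has data in $U$, and so in a box whose closure lies in $U$. This contradicts (3) and proves the claim.

By compactness, finitely many of the conditions already have no solution in $Q$. They involve only an initial segment of the steps, which we take as the scheme. The conditions of type (3) among them give the $\tau_j$ and $B_j$. Let $H'$ consist of the data whose norms $\|x_k\|,\|y_k\|$ and function values are less than $R$ in absolute value, and which lie outside the closures of the boxes used in (2).

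A run starting in $H'$ satisfies (E5) and the chosen conditions of types (1) and (2). It must therefore violate one of the chosen conditions of type (3). □

**Corollary 5.3.** (a) *A valid normalized assertion and its dual hold uniformly: the number and the norms of the new points can be bounded, $H$ can be enlarged to a neighbourhood, and $U$ can be reduced to a finite union of closed boxes, all independently of $E$ and $f_1,\dots,f_m$.*

(b) *There is an algorithm which, given a finite normalized assertion and $R$, halts if and only if the assertion is valid. When it halts, it produces a scheme and selections that prove the assertion and its dual, and bounds for the number and the norms of the new points.*

**Proof.** (a) By Lemma 3.2, the scheme of Theorem 5.2 can be run in standard systems and their transposes. The bounds come from (E5).

(b) Enumerate the instances of (E1)–(E5), the condition that the initial data lie in $H$, and, for each selection, the condition that its data lie outside $U$. Test each initial segment of this list for real solvability by Tarski's procedure [18], and halt when one is unsolvable.

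For a valid assertion this must happen, by the proof of Theorem 5.2. Conversely, an unsolvable segment gives a scheme and finitely many selections, one of which has data in $U$ in every run starting in $H$. The assertion is then valid by Lemma 3.2, and (E5) supplies the bounds. □

## 6. Statements that characterize reflexivity

We use two theorems of James (see [8]). If $E$ is not reflexive, then some element of $E^*$ does not attain its norm. Also, there exist $u_j\in E$ and $v_n\in E^*$ $(j,n\ge0)$ such that
$$\|u_j\|\le1,\qquad\|v_n\|\le2,\qquad\langle u_j,v_n\rangle=\begin{cases}1,&n\le j,\\0,&n>j.\end{cases}\tag{6.1}$$

**Theorem 6.1.** *Each of the following statements is true for every proper convex lower semicontinuous $f$ on every Banach space $E$. The dual of either one holds for all such $f$ on $E$ if and only if $E$ is reflexive.*

(a) *If $\inf_E(f+\|\cdot\|)>-\infty$ and $\varepsilon>0$, then some $(z,z^*)\in\partial f$ satisfies $\|z^*\|\le1+\varepsilon$ and $-\langle z,z^*\rangle\ge(1-\varepsilon)\|z\|$.*

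(b) *Either some $(z,z^*)\in\partial f$ has $\|z\|<\frac12$, or there exists $w^*\in E^*$ with $\|w^*\|<2$ such that $\langle z,w^*\rangle>\frac14$ for all $(z,z^*)\in\partial f$.*

**Proof.** Statement (a) is the known result quoted in [15, Remark 4.8], where its dual is posed as a problem. In (b), if the first alternative fails, then $\operatorname{dom}f$ misses the open ball of radius $\frac12$. Separation gives $w^*$ of norm $1$ with $w^*\ge\frac12$ on $\operatorname{dom}f$.

If $E$ is reflexive, transposes of standard systems on $E$ are standard, so both duals hold. Suppose that $E$ is not reflexive.

(a) We rescale the example of [15, Remark 4.9]. Let $B$ be the unit ball, let $t^*$ fail to attain its norm, and put $f:=I_{B/2}+t^*$. Then $f^*=\frac12\|\cdot-t^*\|\ge0$, so the dual hypothesis holds. Since $f$ has no minimizer, every $(z,z^*)\in\partial f$ has $z^*\ne0$. For $\varepsilon<\frac12$, it follows that
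$$-\langle z,z^*\rangle\le\tfrac12\|z^*\|<(1-\varepsilon)\|z^*\| .$$

(b) Let $E_0$ be the closed span of the $u_j$, and put $f:=I_{E_0}+\sup_n(v_n-n)$. Then $f(-ju_j)=-j$, so $f^*(z^*)\ge j(1-\|z^*\|)$ for all $j$. Thus $\|z^*\|\ge1$ on $\operatorname{dom}f^*$, and the first dual alternative fails.

On the other hand, $\operatorname{dom}f^*$ contains $v_n+E_0^\perp$ for every $n$, and $\langle w,v_n\rangle\to0$ for $w\in E_0$. Hence $\inf\langle w,\operatorname{dom}f^*\rangle\le0$ for every $w\in E$. The range of $\partial f$ is dense in $\operatorname{dom}f^*$, so the second dual alternative fails too. □

By Remark 4.3, the dual of (a) becomes true in every Banach space if an arbitrarily small positive number is subtracted from the right side of its last inequality.

We next construct an assertion that holds in reflexive spaces but is not valid. The idea is to make finitely many closed conditions on subdifferentials force the existence of an infinite sequence like (6.1).

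**Definition 6.2.** Put $\delta:=10^{-4}$. In a system with $m\ge2$, let $C_1$ be the projection of $G_1$ on $X$, and let $C_2$ be the projection of $G_2$ on $Y$.

A *state* is a pair $s=(x,y)\in C_1\times C_2$ with $\langle x,y\rangle<-2+\delta$. For $s=(x,y)$ and $s'=(x',y')$, put
$$\omega(s,s'):=\langle x',y\rangle-\langle x,y'\rangle,$$
and write $s\prec s'$ if $\omega(s,s')>1$.

For odd $i$, an *$i$-response to $y\in Y$* is a vector $x'$ such that $(x',v)\in G_i$ for some $v$ with $\|v-y\|<\delta$. For even $i\ge2$, an *$i$-response to $x\in X$* is a vector $y'$ such that $(u,y')\in G_i$ for some $u$ with $\|u+x\|<\delta$.

The system is a *ladder* if it satisfies the following conditions.

- **(L1)** Some $(x,y)\in C_1\times C_2$ has $\langle x,y\rangle\le-2$.
- **(L2)** All elements of $C_1$ and $C_2$ have norm at most $15$.
- **(L3)** If $s=(x,y)$ is a state, $x'$ is a $1$-response to $y$, and $y'$ is a $2$-response to $x'$, then $\langle x',y'\rangle\le-2$ and $\omega(s,(x',y'))\ge\frac32$.
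- **(L4)** If $s\prec s'\prec s''$ are states, then $\omega(s,s'')\ge\frac32$.

The statement "the system is not a ladder" is a finite assertion. Its hypothesis describes points as in (L1). Its conclusion is a violation of (L2), (L3) or (L4), and each such violation consists of finitely many points satisfying strict inequalities.

**Lemma 6.3.** *A standard system that is a ladder contains states $s_1,s_2,\dots$ with $s_n\prec s_k$ whenever $n<k$.*

**Proof.** By (L2) and Notation 2.1, $\operatorname{dom}f_1$ and $\operatorname{dom}f_2^*$ are bounded. So $f_1^*$ and $f_2$ are finite everywhere. Hence the range of $\partial f_1$ and the domain of $\partial f_2$ are dense, and responses always exist. Starting from (L1), we use (L3) to obtain states $s_1\prec s_2\prec\cdots$. Now apply (L4) inductively. □

**Lemma 6.4.** *If $E$ is not reflexive, then some standard system on $E$ is a ladder, and so is the transpose of some standard system on $E$.*

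**Proof.** Let $(X,Y)$ be $(E,E^*)$ or $(E^*,E)$. Let $\kappa(d)$ be $-1,-2,2,1$ according as $d<0$, $d=0$, $d=1$, $d\ge2$. There exist $p_j\in X$ and $q_n\in Y$ $(j,n\ge1)$, of norm at most $14$, such that
$$\langle p_j,q_n\rangle=\kappa(j-n).$$
For $(E,E^*)$, take $p_j:=u_j$ and $q_n:=-v_0-v_n+4v_{n+1}-v_{n+2}$. For $(E^*,E)$, replace these by $-q_j$ and $p_{n+1}$, and use $\kappa(1-d)=-\kappa(d)$.

We take closed convex hulls in the weak topologies of the pairing, for which both norms are lower semicontinuous. Put
$$C_1:=\overline{\operatorname{co}}\{p_j\},\qquad C_2:=\overline{\operatorname{co}}\{q_n\},\qquad(f_1,g_1):=(I_{C_1},\sigma_{C_1}),\qquad(f_2,g_2):=(\sigma_{C_2},I_{C_2}).$$
This system is standard or the transpose of a standard one. The sets $C_1,C_2$ are the projections in Definition 6.2, and (L1) and (L2) hold.

We need one observation, which applies in either space. Suppose that a sequence $(z_j)$ has diameter at most $d$, and that $\langle z_k-z_j,v\rangle\ge\gamma>0$ for all $j\ne k$. Then
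$$\gamma\|z-z_k\|\le d\,\langle z_k-z,v\rangle\qquad(z\in\overline{\operatorname{co}}\{z_j\}).\tag{6.2}$$
Indeed, this inequality defines a closed convex set containing every $z_j$.

Let $(x,y)$ be a state. There exist $n$ and $j$ with $\langle x,q_n\rangle<-2+\delta$ and $\langle p_j,y\rangle<-2+\delta$. By (6.2) with $\gamma=1$,
$$\|x-p_n\|\le28\delta,\qquad\|y-q_j\|\le28\delta .$$
Then $\langle p_n,q_j\rangle<-2+785\delta<-1$, so $j=n$. We call $n$ the *index* of the state.

If $s,s'$ have indices $n,n'$, then $\omega(s,s')$ is within $1568\delta<\frac14$ of $\kappa(n'-n)-\kappa(n-n')$. This last number is at least $2$ if $n<n'$, and at most $0$ otherwise. Thus
$$s\prec s'\iff n<n'\iff\omega(s,s')\ge\tfrac32,\tag{6.3}$$
which gives (L4).

Finally, suppose that $\|\tilde p_j-p_j\|\le\delta$ and $\|\tilde q_j-q_j\|\le\delta$ for all $j$, and that $\|v-q_n\|\le29\delta$ and $\|u+p_n\|\le29\delta$. Then $\langle\tilde p_j,v\rangle$ and $\langle u,\tilde q_j\rangle$ are within $449\delta<\frac14$ of $\kappa(j-n)$ and $-\kappa(n-j)$, respectively. By (6.2) with $\gamma=\frac12$,
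$$\left.\begin{array}{l}\tilde p_{n+1}\text{ is the only maximizer of }\langle\cdot,v\rangle\text{ on }\overline{\operatorname{co}}\{\tilde p_j\},\\[2pt]\tilde q_n\text{ is the only maximizer of }\langle u,\cdot\rangle\text{ on }\overline{\operatorname{co}}\{\tilde q_j\}.\end{array}\right\}\tag{6.4}$$
Take $\tilde p_j=p_j$ and $\tilde q_j=q_j$. If the state in (L3) has index $n$, then $x'=p_{n+1}$ and $y'=q_{n+1}$. This proves (L3). □

**Theorem 6.5.** *The finite assertion "the system is not a ladder" holds for all proper convex lower semicontinuous $f_1,f_2$ on $E$ if and only if $E$ is reflexive.*

**Proof.** One direction is Lemma 6.4. Suppose that $E$ is reflexive and carries a ladder. The bounded sequence $(s_n)$ of Lemma 6.3 has a weak cluster point $s$. Since $\omega$ is separately weakly continuous, $\omega(s_n,s)\ge1$ for every $n$, and then $\omega(s,s)\ge1$. But $\omega(s,s)=0$. □

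## 7. Dual results for operators of type (D)

**Notation 7.1.** Let $M\subset E\times E^*$ be maximal monotone, and regard $E$ as a subspace of $E^{**}$. Put
$$\theta_M(x^*,x^{**}):=\inf_{(z,z^*)\in M}\langle z^*-x^*,z-x^{**}\rangle .$$
The *Gossez extension* of $M$ is $\widetilde M:=\{\theta_M\ge0\}\subset E^*\times E^{**}$, regarded as an operator on $E^*$. The *Fitzpatrick function* of $M$ is
$$\varphi(x,x^*):=\sup_{(z,z^*)\in M}\big(\langle x,z^*\rangle+\langle z,x^*\rangle-\langle z,z^*\rangle\big).$$
We use the following known results.

- **(F1)** $M$ is of type (D) if and only if $\theta_M\le0$ everywhere [12]. Subdifferentials are of type (D) [5].
- **(F2)** If $M$ is of type (D), then it is of type (ED) [16, Theorem 9.5]. That is, for each $(x^*,x^{**})\in\widetilde M$ there is a net $(z_\alpha,z_\alpha^*)$ in $M$ such that $\|z_\alpha^*-x^*\|\to0$ and $h(z_\alpha)\to h^{**}(x^{**})$ for every convex $h:E\to\mathbb R$ that is Lipschitz on bounded sets.
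- **(F3)** If $M$ is of type (D), then $\widetilde M$ is maximal monotone, and $\varphi^*$ dominates the duality product on $E^*\times E^{**}$, with equality on $\widetilde M$ [17].
- **(F4)** Let $N\subset F\times F^*$ be maximal monotone. Suppose that a convex lower semicontinuous $h$ dominates the duality product, with equality on $N$, and that $h^*$ dominates the duality product on $F^*\times F^{**}$. Then $N$ is of type (D). This is [11, Theorem 1.2] combined with (F1).

We now allow a system to carry a further subset of $X\times Y$, with its own label. No function values are attached to this label. An assertion is *(D)-valid* if it holds in every standard system in which this subset is maximal monotone of type (D).

**Theorem 7.2.** *Let $M\subset E\times E^*$ be maximal monotone of type (D). The following are equivalent.*

(a) *For every $m$, the dual of every (D)-valid assertion holds for $M$ and all proper convex lower semicontinuous $f_1,\dots,f_m$ on $E$.*

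(b) *The same holds for finite assertions with $m=4$.*

(c) *$\widetilde M$ is of type (D).*

**Proof.** ((c)$\Rightarrow$(a)) Let $\Gamma$ be a configuration with data in $H$ in the transposed system. It is also a configuration, with the same data, in the standard system on $E^*$ given by the $f_i^*$ and $\widetilde M$. There it has an extension by pairs $(x_k^*,x_k^{**})$, $1\le k\le n$, with data in $U$.

According to the label of the $k$th pair, let $M_k$ be $M$, $\partial f_i$, or $E\times\{x_k^*\}$. Each $M_k$ is of type (D), and $(x_k^*,x_k^{**})\in\widetilde{M_k}$. For the product operator on $E^n$, the function $\theta$ is the sum of the nonpositive functions $\theta_{M_k}$. It follows that the product is maximal monotone of type (D), and that our tuple lies in its Gossez extension.

Take a net as in (F2) for the product. Apply (F2) to linear functionals and to the functions $h(z):=\|\sum c_kz_k+a\|$ with $a\in E$, whose biconjugates are given by the same formula on $(E^{**})^n$. We find that the net is eventually bounded, and that all norms and pairings in the data converge. By (2.2), used on $E^*$, the function values converge too. So $\Gamma$ has an extension with data in $U$ in the transposed system.

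((a)$\Rightarrow$(b)) This is immediate.

((b)$\Rightarrow$(c)) We first describe a family of (D)-valid assertions. Fix rational numbers $\varepsilon>0$ and $t<t'$. A *load* of a state $(x,y)$ is a pair
$$\varepsilon^{-1}(x^3-x^1,\ y^4-y^2),$$
where $x^i$ is an $i$-response to $y$ for $i=1,3$, and $y^i$ is an $i$-response to $x$ for $i=2,4$. Consider these further conditions.

- **(L5)** The projections of $G_3$ on $X$ and of $G_4$ on $Y$ lie in the closed balls of radius $15$.
- **(L6)** $\langle a,v\rangle+\langle u,b\rangle-\langle u,v\rangle\le t$ for every load $(a,b)$ and every $(u,v)$ in the distinguished subset.
- **(L7)** $\langle a,b'\rangle\ge t'$ whenever $(a,b)$ and $(a',b')$ are loads of states $s\prec s'$.

As before, "(L1)–(L7) do not all hold" is a finite assertion. We claim that it is (D)-valid.

Suppose that (L1)–(L7) hold in a standard system on a space $F$, with an operator $N$ of type (D). Take the states of Lemma 6.3. By (L5) and the proof of that lemma, they have loads $(a_n,b_n)$, and these form a bounded sequence. Let $(a^{**},b)$ be a weak-* cluster point in $F^{**}\times F^*$.

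By (L7), $\langle a_n,b\rangle\ge t'$ for every $n$, so $\langle b,a^{**}\rangle\ge t'$. Passing to the cluster point in (L6), we obtain
$$\langle v-b,u-a^{**}\rangle\ge t'-t>0\qquad((u,v)\in N).$$
This contradicts (F1) and proves the claim.

Now suppose that (c) fails. By (F3) and (F4), there exist $(z^{**},z^{***})\in E^{**}\times E^{***}$ and rational $t,t'$ such that
$$\varphi^{**}(z^{**},z^{***})<t<t'<\langle z^{**},z^{***}\rangle .$$
Let $B$ be a closed ball about $0$ in $E\times E^*$ whose interior meets $\operatorname{dom}\varphi$ and whose radius exceeds the norm of this point. By the formula for the conjugate of a sum, $(\varphi+I_B)^{**}$ agrees with $\varphi^{**}$ at the point. The epigraph of a biconjugate is the weak-* closure of the original epigraph. So some net in $B\cap\{\varphi\le t\}$ converges weak-* to $(z^{**},z^{***})$.

From this net, choose $(z_n,z_n^*)$ inductively so that $\langle z_n^*,z^{**}\rangle>t'$ and
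$$\varphi(z_n,z_n^*)\le t,\qquad\langle z_n,z_k^*\rangle>t'\quad(k<n).\tag{7.1}$$
Choose a rational $\varepsilon>0$ with $\varepsilon\|(z_n,z_n^*)\|\le\delta$ for all $n$, and put $z_0^*:=0$.

Take the ladder of Lemma 6.4 with $(X,Y)=(E^*,E)$, and distinguish the transpose of $M$. Put
$$C_3:=\overline{\operatorname{co}}\{p_j+\varepsilon z_{j-1}^*\},\qquad C_4:=\overline{\operatorname{co}}\{q_j+\varepsilon z_j\},$$
and add the functions $(f_3,g_3):=(I_{C_3},\sigma_{C_3})$ and $(f_4,g_4):=(\sigma_{C_4},I_{C_4})$. The result is the transpose of a standard system on $E$, and it satisfies (L1)–(L5).

By (6.4), the only load of a state of index $n$ is $(z_n^*,z_n)$. So (6.3) and (7.1) give (L6) and (L7). Thus the dual of a finite (D)-valid assertion fails for $M$, and (b) is false. □

**Corollary 7.3.** *There is a finite assertion about one operator and four convex functions that is (D)-valid, but whose dual is not. Consequently, Theorem 4.2 has no analogue for type (D) with any axiom that is invariant under transposition.*

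**Proof.** Bueno and Svaiter [3] constructed a maximal monotone operator $M$ of type (D) for which $\widetilde M$ is not of type (D). Theorem 7.2 gives the required assertion. An axiom that is invariant under transposition, and is satisfied by all standard systems with an operator of type (D), is also satisfied by the transposed system in which this assertion fails. □
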